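\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand*{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\deq}{\coloneqq}
\newcommand{\pto}{\xrightarrow{\mathtt{p}}}
\newcommand{\dto}{\xrightarrow{\mathtt{d}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calV}{\mathcal{V}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
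\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand*{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{A reverse martingale approach for spectral monitoring\\ of covariance matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A high-dimensional covariance matrix can be monitored online through the one-step differences of a linear spectral statistic of a Fisher matrix. The main theorem of Bao, Cheong, Li and Qiu (2026) asserts that, for every analytic test function $f$, the partial sums of the standardized differences converge to a standard Brownian motion. We show that this is false as stated: it fails for Gaussian data and $f(x)=x^2$, whatever deterministic centering is used. We then prove the theorem for every nonconstant analytic $f$, under the same assumptions and with the same variance formula, after one change: each difference is centered at its leave-one-out average. The centered differences are exact reverse martingale differences, so a first-order rank-one expansion is enough for the proof. For linear $f$ the two centerings coincide and the original statement is recovered. We also obtain the limiting null distribution of the corrected CUSUM statistic.
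\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

An online change point procedure repeats its test whenever an observation arrives, so its false alarm rate depends on the law of a whole process. We study this law for a spectral test of covariance stability. The data are independent $p$-dimensional vectors $y_i=\Sigma_i^{1/2}x_i$, where $x_i$ has independent and identically distributed (i.i.d.) standardized entries. The hypothesis
\[
H_0:\ \Sigma_i=\Sigma_0\quad\text{for all } i\ge1
\]
is tested against a change at an unknown time. Monitoring begins after $n$ observations, and $p$ is comparable to $n$. For a fixed split point $k_1<n$, put
\[
S_1\deq\frac1{k_1}\sum_{i=1}^{k_1}y_iy_i^\top,\qquad
S_{2,k}\deq\frac1{k-k_1}\sum_{i=k_1+1}^{k}y_iy_i^\top,\qquad
F_k\deq S_1^{-1}S_{2,k}.
\]
Then $F_k$ is a \emph{Fisher matrix}, and $\Tr f(F_k)$ is its \emph{linear spectral statistic} (LSS) with test function $f$.

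At a single time $k$ these objects are well understood. The limiting spectral distribution of $F_k$ goes back to \citet{Wachter}, and the central limit theorem for its LSS is due to \citet{Zheng}. For sample covariance matrices, \citet{CE} found the fluctuation of the difference between the LSS of a matrix and that of its minor. \citet{DD} treated the LSS as a process in the sample size and obtained a Gaussian limit whose covariance depends on $f$.

The work closest to ours is \citet{BCLQ}. They introduced the \emph{one-step difference} and its partial sums,
\begin{equation}\label{eq:W}
L_k\deq\Tr f(F_k)-\Tr f(F_{k-1}),\qquad
W_{n,t}\deq\frac1{\sqrt n}\sum_{k=n+1}^{n+\lfloor nt\rfloor}\frac{L_k-\mu_k}{\sigma_k},
\end{equation}
where $\mu_k$ and $\sigma_k^2$ are the null mean and variance of $L_k$, for which they give explicit formulas. Their Theorem 2.2 states that $W_{n,\cdot}$ converges to a standard Brownian motion. In Section 5.1 of their paper, $L_k-\mu_k$ is written as a martingale difference plus a remainder of order $1/p$, and the remainder is then dropped. However, $\sqrt n\,\sigma_k$ is of order one and the number of summands is of order $p$, so the remainders can change the limit. Theorem \ref{thm:counter} below shows that the statement is in fact false for $f(x)=x^2$. It therefore cannot be proved in its printed generality.

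Our repair also shortens the proof. Under $H_0$ the observations $y_{k_1+1},\dots,y_k$ are exchangeable, so each is equally likely to have arrived last. We replace $\mu_k$ by the average $\hat\mu_k$ of the values that $L_k$ would take in these $k-k_1$ cases. This average is computable at time $k$ without knowing $\Sigma_0$, and $L_k-\hat\mu_k$ is exactly a martingale difference when time runs backwards. There is then no drift to estimate, and it is enough to find the conditional variance to leading order. Compared with the argument of \citet{BCLQ}, we need no expansion of the mean to order $1/p$, no cumulant expansion, no limit theorem for a resolvent process, and no separate tightness argument. The only spectral limit theorems that we quote are the classical first-order ones for the spectrum and its edges.

The ingredients have a long history. Invariance principles for reverse martingales go back to \citet{Loynes}, and \citet{Sen} used the reverse martingale structure of the jackknife in sequential analysis. For $f(x)=x$, the $L_k$ are multiples of the recursive residuals of \citet{BDE}. We write $L_k$ by means of the spectral shift function of \citet{Krein}, and use standard leave-one-out resolvent identities \citep{BS10}. The statistic $L_k$, its approximation by a quadratic form and the formula for $\sigma_k$ are due to \citet{BCLQ}, but none of their results is used in our proofs. We do not study the alternative hypothesis. Nor do we classify the functions $f$ for which a deterministic centering works; in particular, we leave this open for $\log(1+x)$.

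Section \ref{sec:main} states the results. Section \ref{sec:counter} proves the counterexample. Sections \ref{sec:BM} and \ref{sec:null} derive the limit theorems from a single one-step estimate, which is proved in Section \ref{sec:prop}. The classical results that we quote are collected in the Appendix.

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms of a matrix, and $\lambda_s(A)$ for its $s$-th largest eigenvalue. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$ and $k$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The arrows $\pto$ and $\dto$ stand for convergence in probability and in distribution as $n\to\infty$.

\section{Main Results}\label{sec:main}

\subsection{One-step LSS difference}

We work under $H_0$ throughout, with the assumptions of \citet{BCLQ}.

\begin{assumption}[Data]\label{asm:data}
We have $y_i=\Sigma_0^{1/2}x_i$ with $\Sigma_0$ positive definite. The entries $x_{ij}$ are i.i.d.\ from a fixed real law with mean $0$, variance $1$ and $\E|x_{11}|^{4+\delta}<\infty$ for some $\delta>0$.
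\end{assumption}

\begin{assumption}[Scaling]\label{asm:scale}
As $n\to\infty$, $p/k_1\to c_1\in(0,1)$ and $p/(n-k_1)\to c_2\in(0,\infty)$.
\end{assumption}

The eigenvalues of $F_k$ do not depend on $\Sigma_0$, so we take $y_i=x_i$. If $S_1$ is singular, an event whose probability tends to zero, we set $S_1^{-1}=0$. We use the abbreviations
\[
\calI_k\deq\{k_1+1,\dots,k\},\quad N\deq k-k_1,\quad k_2\deq N-1,\quad
\nu_4\deq\E x_{11}^4,\quad r\deq2+\min(\delta/2,1).
\]

When $p/N\to c$, the limiting spectral distribution $P_c$ of $F_k$ has mass $(1-1/c)_+$ at zero and density
\[
\frac{(1-c_1)\sqrt{(b-x)(x-a)}}{2\pi x(c+c_1x)}\ \text{ on }[a,b],\qquad
a,b\deq\frac{(1\mp h)^2}{(1-c_1)^2},\qquad h\deq\sqrt{c_1+c-c_1c}.
\]
Let $J_c$ be the convex hull of its support, namely $[a,b]$ for $c<1$ and $[0,b]$ for $c\ge1$. This interval grows continuously with $c$. A \emph{test function} is a real Borel function on $[0,\infty)$ that agrees near $J_{c_2}$ with a nonconstant analytic function. Define
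\begin{equation}\label{eq:sigma}
\sigma_k^2\deq\frac p{k_2^2}\,V\Bigl(\frac p{k_2}\Bigr),\qquad
V(c)\deq\frac2{h^2}\int x(c+c_1x)f'(x)^2\dif P_c+(\nu_4-3)\Bigl(\int xf'(x)\dif P_c\Bigr)^2 .
\end{equation}
This is the explicit variance formula (2.4) of \citet{BCLQ} written as a real integral, as we check in Section \ref{sec:formula}. We take it as the definition of $\sigma_k$ because the exact moments of $L_k$ need not exist under Assumption \ref{asm:data}. The counterexample covers both readings.

\begin{theorem}[Failure of deterministic centering]\label{thm:counter}
Let Assumptions \ref{asm:data} and \ref{asm:scale} hold with Gaussian entries, and let $f(x)=x^2$. In \eqref{eq:W}, let the $\mu_k$ be arbitrary deterministic numbers, and use either $\var(L_k)^{1/2}$ or the $\sigma_k$ of \eqref{eq:sigma} as the denominator. For every $T>0$ there is $\kappa>0$ such that every subsequential weak limit $Y$ of $W_{n,T}$ satisfies
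\[
\E Y^2\ge T+\kappa .
\]
In particular, $W_{n,\cdot}$ does not converge to a standard Brownian motion.
\end{theorem}

Section \ref{sec:counter} contains the proof. To define the corrected centering, put, for $j\in\calI_k$,
\[
F_k^{(j)}\deq\frac1{k_2}S_1^{-1}\sum_{i\in\calI_k\setminus\{j\}}y_iy_i^\top,\qquad
L_k^{(j)}\deq\Tr f(F_k)-\Tr f(F_k^{(j)}),
\]
so that $L_k=L_k^{(k)}$, and let
\[
\hat\mu_k\deq\frac1N\sum_{j\in\calI_k}L_k^{(j)},\qquad
\hat\sigma_k^2\deq\frac1N\sum_{j\in\calI_k}\bigl(L_k^{(j)}-\hat\mu_k\bigr)^2 .
\]
Let $\calE_k$ be the $\sigma$-algebra of events determined by $(x_i)_{i\ge1}$ and invariant under permutations of the vectors $x_i$, $i\in\calI_k$. Conditioning on $\calE_k$ averages over these permutations. Hence $\hat\mu_k$ and $\hat\sigma_k^2$ are the conditional mean and variance of $L_k$ given $\calE_k$.

\begin{proposition}[One-step estimate]\label{prop:step}
Let Assumptions \ref{asm:data} and \ref{asm:scale} hold, let $f$ be a test function, and fix $T>0$. There are events $\Omega_k\in\calE_k$ with $\Prob(\bigcap_{n<k\le n+nT}\Omega_k)\to1$ such that, uniformly for $n<k\le n+nT$, we have $\sigma_k^2\asymp1/p$ and
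\begin{gather}
\one_{\Omega_k}|L_k-\hat\mu_k|\lesssim1,\qquad
\E\bigl(\one_{\Omega_k}|L_k-\hat\mu_k|^r\bigr)\lesssim p^{-r/2},\label{eq:moment}\\
\E\bigl|\one_{\Omega_k}\hat\sigma_k^2/\sigma_k^2-1\bigr|\to0.\label{eq:variance}
\end{gather}
\end{proposition}

We prove this in Section \ref{sec:prop}. It yields the corrected form of Theorem 2.2 of \citet{BCLQ}.

\begin{theorem}[Brownian limit under $H_0$]\label{thm:BM}
Let Assumptions \ref{asm:data} and \ref{asm:scale} hold, let $f$ be a test function, and fix $T>0$. With $s_k=\sigma_k$, the process
\[
\hat W_{n,t}\deq\frac1{\sqrt n}\sum_{k=n+1}^{n+\lfloor nt\rfloor}\frac{L_k-\hat\mu_k}{s_k}
\]
converges in distribution in $D[0,T]$ to a standard Brownian motion $W$. The same holds for any deterministic $s_k$ with $s_k/\sigma_k\to1$ uniformly, and for $s_k=\hat\sigma_k$ with the convention $0/0=0$.
\end{theorem}

\begin{corollary}[Deterministic centering]\label{cor:det}
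In the setting of Theorem \ref{thm:BM}, the process \eqref{eq:W} converges to $W$ in the following cases:
\begin{enumerate}
\item[(i)] $f$ is affine and $\mu_k=0$, which is the centering of \citet{BCLQ};
\item[(ii)] $c_2<1$, $f(x)=\beta x+\log x$ with $\beta\in\mathbb R$, and
$\mu_k=-p\log(N/k_2)-\log(1-p/N)+\frac12\sigma_k^2(\log)$, where $\sigma_k^2(\log)$ is \eqref{eq:sigma} for the function $\log x$.
\end{enumerate}
\end{corollary}

Both results are proved in Section \ref{sec:BM}.

\subsection{Online change point detection procedure}

As in \citet{Chu} and \citet{BCLQ}, an alarm is raised when a weighted cumulative sum (CUSUM) first exceeds a threshold. The corrected statistic at time $n+i$ is
\[
\hat T_p(n,i)\deq\rho(i/n)\,\one\{i>\ell_n\}\,|\hat W_{n,i/n}|,\qquad i\ge1 .
\]

\begin{assumption}[Weight]\label{asm:weight}
We have $\ell_n/n\to0$. For some $e_\rho\in(0,\infty]$, the function $\rho\ge0$ is continuous on $(0,e_\rho]\cap\mathbb R$ and vanishes beyond $e_\rho$. Moreover $\rho(t)\lesssim\min(t^{-\gamma},t^{-1})$ for some $0\le\gamma<1/2$.
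\end{assumption}

\begin{theorem}[Limiting null distribution]\label{thm:null}
Let Assumptions \ref{asm:data}--\ref{asm:weight} hold, let $f$ be a test function, and take $s_k=\hat\sigma_k$. Then
\[
\sup_{i\ge1}\hat T_p(n,i)\dto\sup_{t>0}\rho(t)|W(t)| .
\]
The same holds with $s_k=\sigma_k$ if $e_\rho<\infty$ or if $f$ is affine.
\end{theorem}

The proof occupies Section \ref{sec:null}. With $s_k=\hat\sigma_k$ the procedure needs no estimate of $\nu_4$.

\begin{remark}
The version of Theorem \ref{thm:null} with deterministic centering, Theorem 2.3 of \citet{BCLQ}, also fails in the setting of Theorem \ref{thm:counter}. Let $\rho$ be the tent function of height one on $[T-\varepsilon,T+\varepsilon]$. The supremum of their statistic is then at least $(1-o(1))|W_{n,T}|$. If their theorem held, $W_{n,T}$ would be tight and its weak limits would satisfy $\E Y^2\le\E\sup_{|t-T|\le\varepsilon}W(t)^2$. This is less than $T+\kappa$ for small $\varepsilon$.
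\end{remark}

\section{Proof of Theorem \ref{thm:counter}}\label{sec:counter}

We show that distinct increments have positive correlations of order $1/p$. Put $B\deq S_1^{-1}$ and $\tau_s\deq\Tr B^s$. By Lemmas \ref{lem:spectrum}(i) and \ref{lem:gauss}(i), $\tau_s/p$ converges in every $L^q$, $q<\infty$, to a constant $\beta_s>0$.

In this section we relabel $x_{k_1+1},x_{k_1+2},\dots$ as $x_1,x_2,\dots$, so that $\Tr F_{k_1+m}^2=m^{-2}\sum_{i,j\le m}(x_i^\top Bx_j)^2$. Define
\[
\xi_j\deq x_j^\top B^2x_j-\tau_2,\qquad
\eta_j\deq(x_j^\top Bx_j)^2-\tau_1^2-2\tau_2,\qquad
\zeta_{ij}\deq(x_i^\top Bx_j)^2-\xi_i-\xi_j-\tau_2 .
\]
The decomposition of \citet{Hoeffding}, taken conditionally on $B$, reads
\begin{equation}\label{eq:hoeffding}
\Tr F_{k_1+m}^2=\tau_2+\frac{\tau_1^2+\tau_2}m+R_m,\qquad
R_m\deq\frac1{m^2}\sum_{j\le m}\{2(m-1)\xi_j+\eta_j\}+\frac2{m^2}\sum_{i<j\le m}\zeta_{ij}.
\end{equation}
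Given $B$, the terms of $R_m$ are centered, and terms with different index sets are orthogonal. The $s$-th cumulant of a Gaussian quadratic form $x^\top Ax$ is $2^{s-1}(s-1)!\Tr A^s$, which gives
\begin{align*}
\E(\xi_1^2\mid B)&=2\tau_4,&
\E(\eta_1^2\mid B)&=8\tau_1^2\tau_2+32\tau_1\tau_3+8\tau_2^2+48\tau_4,\\
\E(\xi_1\eta_1\mid B)&=4\tau_1\tau_3+8\tau_4,&
\E(\zeta_{12}^2\mid B)&=2\tau_2^2+2\tau_4 .
\end{align*}
For $l\le m$, orthogonality yields $\E R_lR_m=C_p(p/l,p/m)$, where
\[
C_p(u,v)\deq\frac vp\E\Bigl[\Bigl\{2\Bigl(1-\frac up\Bigr)\xi_1+\frac up\eta_1\Bigr\}
\Bigl\{2\Bigl(1-\frac vp\Bigr)\xi_1+\frac vp\eta_1\Bigr\}\Bigr]
+\frac{2v^2}{p^2}\Bigl(1-\frac up\Bigr)\E\zeta_{12}^2 .
\]
This is a cubic polynomial in $(u,v)$, and its coefficients converge to those of
\[
C(u,v)\deq8v\{\beta_4+(u+v)\beta_1\beta_3+uv\beta_1^2\beta_2\}+4v^2\beta_2^2 .
\]
Note that $\partial_u\partial_vC=8\beta_1\beta_3+16v\beta_1^2\beta_2>0$ for $v\ge0$. Let $\Delta_m\deq R_m-R_{m-1}$. Uniformly over the monitoring window $n-k_1<l,m\le n-k_1+nT$, we obtain
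\begin{align}
\E\Delta_l\Delta_m&=\int_{p/l}^{p/(l-1)}\!\!\int_{p/m}^{p/(m-1)}\partial_u\partial_vC_p\dif v\dif u\asymp p^{-2}\qquad(l<m),\label{eq:off}\\
\E\Delta_m^2&=C_p(u,u)-2C_p(u,v)+C_p(v,v)\notag\\
&=\frac{8p}{m^2}\bigl\{\beta_4+2v\beta_1\beta_3+v^2\beta_1^2\beta_2+v\beta_2^2+o(1)\bigr\}\asymp p^{-1},\label{eq:diag}
\end{align}
where $u=p/(m-1)$ and $v=p/m$ in \eqref{eq:diag}.

Let $d_m$ be the chosen denominator at time $k=k_1+m$. We claim that, uniformly in $m$,
\begin{equation}\label{eq:denominator}
d_m^2\asymp1/p,\qquad \E\Delta_m^2\ge(1-o(1))\,d_m^2 .
\end{equation}
By \eqref{eq:hoeffding}, $\var(L_k)=\E\Delta_m^2+\var(\tau_1^2+\tau_2)/\{m(m-1)\}^2$. As a function of the reference sample, $\tau_1$ satisfies $|\nabla\tau_1|^2=4\tau_3/k_1$. Lemma \ref{lem:gauss}(ii), applied to $\min(\tau_1^2,M)$ with $M\to\infty$, gives $\var(\tau_1^2)\le16\E(\tau_1^2\tau_3)/k_1\lesssim p^2$. Also $\E\tau_2^2\lesssim p^2$. Hence $\var(L_k)=\E\Delta_m^2+O(p^{-2})$, which proves \eqref{eq:denominator} for the exact variance. For $d_m=\sigma_k$ it follows from Proposition \ref{prop:step}, because $B$ is $\calE_k$-measurable and so $\E\Delta_m^2=\E\var(L_k\mid B)\ge\E\hat\sigma_k^2$.

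Now write $W_{n,T}=A_n+Z_n$, where $Z_n\deq n^{-1/2}\sum_m\Delta_m/d_m$ and $A_n$ is a function of $B$. In $\E Z_n^2$ the diagonal terms contribute at least $T-o(1)$, by \eqref{eq:denominator}. The number of other terms is of order $p^2$, and by \eqref{eq:off} each is positive and of order $p^{-2}$. Therefore
\[
\liminf_{n\to\infty}\E Z_n^2\ge T+\kappa\qquad\text{for some }\kappa>0 .
\]
The same computation conditionally on $B$ gives $\E(Z_n^2\mid B)\lesssim\|B\|^4$. Given $B$, the variable $Z_n$ is a polynomial of degree four in Gaussian variables. Thus $\E Z_n^4\lesssim\E\|B\|^8\lesssim1$ by Lemma \ref{lem:gauss}(i) and (iii).

Suppose that $W_{n,T}\dto Y$ along a subsequence. Then $A_n$ is tight, so $(A_n,Z_n)\dto(A,Z)$ along a further subsequence. For bounded continuous $\psi$ we have $\E\psi(A_n)Z_n=0$. The fourth moment bound lets us pass to the limit, and we get $\E(Z\mid A)=0$ and $\E Z^2\ge T+\kappa$. Hence $\E Y^2=\E A^2+\E Z^2\ge T+\kappa$. \qed

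\section{Proof of Theorem \ref{thm:BM}}\label{sec:BM}

First let $s_k$ be deterministic, and put $X_k\deq\one_{\Omega_k}(L_k-\hat\mu_k)/s_k$. With probability tending to one, these are the summands of $\hat W_{n,\cdot}$. We have $\calE_k\subset\calE_{k-1}$, the variable $X_k$ is $\calE_{k-1}$-measurable, and
\[
\E(X_k\mid\calE_k)=0,\qquad \E(X_k^2\mid\calE_k)=\one_{\Omega_k}\hat\sigma_k^2/s_k^2 .
\]
So the $X_k$, read from $k=n+\lfloor nT\rfloor$ down to $k=n+1$, are martingale differences. By Proposition \ref{prop:step}, their $r$-th moments are bounded and their conditional variances tend to one in $L^1$, uniformly in $k$. Lemma \ref{lem:FCLT} shows that their normalized partial sum process $B_n$, taken in this order, converges to a Brownian motion $B$. Consequently
\[
\frac1{\sqrt n}\sum_{k=n+1}^{n+\lfloor nt\rfloor}X_k=B_n(T)-B_n\Bigl(T-\frac{\lfloor nt\rfloor}n\Bigr)
\]
converges as a process to $B(T)-B(T-t)$, which is again a standard Brownian motion.

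For the random normalization, put $\hat X_k\deq(L_k-\hat\mu_k)/\hat\sigma_k$ and keep $X_k$ with $s_k=\sigma_k$. The $\hat X_k-X_k$ are reverse martingale differences, and
\[
\E\{(\hat X_k-X_k)^2\mid\calE_k\}
=\bigl(\one\{\hat\sigma_k>0\}-\one_{\Omega_k}\hat\sigma_k/\sigma_k\bigr)^2
\le\bigl|1-\one_{\Omega_k}\hat\sigma_k^2/\sigma_k^2\bigr| .
\]
A forward partial sum is a difference of two backward ones. Thus, for any reverse martingale differences $U_k$, Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\max_{i\le m}\Bigl(\sum_{k=n+1}^{n+i}U_k\Bigr)^2\le16\sum_{k=n+1}^{n+m}\E U_k^2 .
\end{equation}
By \eqref{eq:variance} and \eqref{eq:doob}, the uniform distance between the processes built from $\hat X_k$ and from $X_k$ tends to zero in probability. \qed

\begin{proof}[Proof of Corollary \ref{cor:det}]
The average of the matrices $F_k^{(j)}$ is $F_k$. Hence $\hat\mu_k=0$ for affine $f$, which proves (i).

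For (ii), since $\sqrt n\,\sigma_k\asymp1$, it suffices to show that $\E\one_{\Omega_k}|\hat\mu_k-\mu_k|=o(1/p)$ uniformly in $k$. As $\hat\mu_k$ is linear in $f$, we may take $\beta=0$. On the event $\Omega_k$ defined in Section \ref{sec:local}, all eigenvalues involved are positive and
\[
\exp(-L_k^{(j)})=(N/k_2)^p\bigl(1-x_j^\top S_{2,k}^{-1}x_j/N\bigr).
\]
The average of this over $j$ is $(N/k_2)^p(1-p/N)$. The numbers $e_j\deq L_k^{(j)}-\hat\mu_k$ sum to zero and are bounded on $\Omega_k$. Since $2<r\le3$, Taylor's formula gives
\[
\hat\mu_k-\mu_k+\tfrac12\sigma_k^2=\log\Bigl(\frac1N\sum_j\exp(-e_j)\Bigr)
=\tfrac12\hat\sigma_k^2+O\Bigl(\frac1N\sum_j|e_j|^r\Bigr).
\]
Now apply \eqref{eq:moment} and \eqref{eq:variance}.
\end{proof}

\section{Proof of Theorem \ref{thm:null}}\label{sec:null}

In each case there are reverse martingale differences $U_k$ with $\E U_k^2\lesssim1$ that agree, with probability tending to one, with all the summands entering the statistic.
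\begin{itemize}
\item For $s_k=\hat\sigma_k$, take $U_k=\hat X_k$. Its conditional variance is at most one for every $k$.
\item For $e_\rho<\infty$, take $U_k=X_k\one\{k\le n+ne_\rho\}$.
\item For $f(x)=x$, to which the affine case reduces, take $U_k=\one\{\|S_1^{-1}\|\le K\}L_k/\sigma_k$ with $K>(1-\sqrt{c_1})^{-2}$. Here $\E(L_k^2\mid S_1)=\var(x_k^\top S_1^{-1}x_k\mid S_1)/(Nk_2)\lesssim p\|S_1^{-1}\|^2/k_2^2$, while $V(c)=2(1-c_1)^{-3}+(\nu_4-3)(1-c_1)^{-2}$ is a positive constant.
\end{itemize}
We may therefore form the statistic from the $U_k$. By \eqref{eq:doob} and Assumption \ref{asm:weight}, for every $j\in\mathbb Z$,
\[
\E\max_{2^{j-1}<i/n\le2^j}\hat T_p(n,i)\lesssim2^{j/2}\min(2^{-\gamma j},2^{-j}).
\]
The right side is summable over $\mathbb Z$, and the same bound holds for $\rho(t)|W(t)|$. So the times outside $[\varepsilon,1/\varepsilon]$ are negligible in both suprema as $\varepsilon\to0$, uniformly in $n$. On $[\varepsilon,\min(1/\varepsilon,e_\rho)]$ the weight is continuous, and the burn-in has no effect for large $n$. On this interval the claim follows from Theorem \ref{thm:BM} and the continuous mapping theorem. \qed

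\section{Proof of Proposition \ref{prop:step}}\label{sec:prop}

Choose a compact interval $J$ with $J_{c_2}$ in its interior, and a positively oriented rectangle $\Gamma$ that surrounds $J$ and is symmetric about the real axis, such that $f$ is analytic on and inside $\Gamma$.

\subsection{The variance formula}\label{sec:formula}

Let $c>0$ with $J_c\subset J$. With the companion Stieltjes transform $\underline m$ of Lemma \ref{lem:spectrum}(ii), put
\[
\alpha(z)\deq-z\underline m(z)=1-c\int\frac x{x-z}\dif P_c,\qquad g(z)\deq\frac1{\alpha(z)}-1 .
\]
Then $zg=-z-1/\underline m$, and equation \eqref{eq:quadratic} says that $h^2zg=(c+c_1z)(1-\alpha)-c^2$. Hence
\begin{equation}\label{eq:zg}
zg(z)=\text{const}+\frac c{h^2}\int\frac{x(c+c_1x)}{x-z}\dif P_c .
\end{equation}
By Cauchy's formula,
\[
cV(c)=\frac{\nu_4-3}c\Bigl(\frac1{2\pi\iu}\oint_\Gamma f'(z)z\underline m(z)\dif z\Bigr)^2
+\frac1{\pi\iu}\oint_\Gamma\frac{f'(z)^2}{\underline m(z)}\dif z ,
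\]
which identifies \eqref{eq:sigma} with the formula of \citet{BCLQ}.

Since $P_c$ has mean $1/(1-c_1)$, strict concavity gives $\int x/(c+c_1x)\dif P_c<h^{-2}$. As $f$ is nonconstant, the Cauchy--Schwarz inequality then yields
\[
\Bigl(\int xf'\dif P_c\Bigr)^2<\frac1{h^2}\int x(c+c_1x)f'^2\dif P_c .
\]
Because $\nu_4\ge1$, the continuous function $V$ is positive. Thus $\sigma_k^2\asymp1/p$ for $n<k\le n+nT$.

\subsection{Localization}\label{sec:local}

Put $S\deq k_2^{-1}\sum_{i\in\calI_k}x_ix_i^\top$ and $F\deq S_1^{-1}S$, so that $F$ is a rank-one perturbation of each $F_k^{(j)}$. Fix $K>(1-\sqrt{c_1})^{-2}$ and let
\[
\Omega_k\deq\bigl\{0<\|S_1^{-1}\|\le K,\ \text{and the spectra of $F$ and of all $F_k^{(j)}$ lie in $J$}\bigr\}.
\]
This event belongs to $\calE_k$. It is also invariant under permutations of the $p$ coordinates.

Cut the indices after $k_1$ into consecutive blocks of length $\lfloor\varepsilon n\rfloor$. Let $I$ be $\calI_k$ with at most one index removed, where $n<k\le n+nT$. Then $I_-\subset I\subset I_+$ for two unions of blocks $I_\pm$ that differ by at most two blocks. The number of unions that occur is bounded in $n$, so Lemma \ref{lem:spectrum}(iii) applies to all of them at once. The eigenvalues of $S_1^{-1}\sum_{i\in I}x_ix_i^\top$ increase with $I$, while $|I_\pm|/k_2=1+O(\varepsilon)$ and $p/|I_\pm|\le c_2+O(\varepsilon)$. Taking $\varepsilon$ small and using Lemma \ref{lem:spectrum}(i), we conclude that $\Prob(\bigcap_k\Omega_k)\to1$.

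\subsection{Rank-one expansion}

For the remaining assertions it suffices to follow an arbitrary sequence $k=k(n)$ in the window. Passing to a subsequence, we assume that $p/k_2\to c\in(0,c_2]$. Write $\Omega\deq\Omega_k$ and $\|Y\|_{L^q}\deq(\E\one_\Omega|Y|^q)^{1/q}$. For $z\in\Gamma$ and $j\in\calI_k$, let
\[
\calG(z)\deq(S-zS_1)^{-1},\qquad
\calG_j(z)\deq(S-x_jx_j^\top/k_2-zS_1)^{-1},\qquad
q_j(z)\deq x_j^\top\calG_j(z)x_j/k_2 .
\]
On $\Omega$ both matrices have norm at most $K/\operatorname{dist}(\Gamma,J)$, and their difference has rank one. The matrix $\calG_j$ is independent of $x_j$. We set it to zero whenever it is undefined or violates this norm bound; this preserves independence and changes nothing on $\Omega$. Lemma \ref{lem:quadratic} now gives, uniformly on $\Gamma$,
\begin{equation}\label{eq:q}
\|q_j-k_2^{-1}\Tr\calG\|_{L^r}\lesssim p^{-1/2},\qquad\text{and hence}\qquad
\|q_i-q_j\|_{L^r}\lesssim p^{-1/2}.
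\end{equation}

Let $D_j\deq\Tr f(F)-\Tr f(F_k^{(j)})$, so that $L_k^{(i)}-L_k^{(j)}=D_i-D_j$. By interlacing, the intervals $[\lambda_s(F_k^{(j)}),\lambda_s(F)]$, $1\le s\le p$, have disjoint interiors. On $\Omega$ their union $E_j$ lies in $J$. With $\phi_j(z)\deq\int_{E_j}(x-z)^{-1}\dif x$, we have
\begin{equation}\label{eq:shift}
D_j=\int_{E_j}f'(x)\dif x=-\frac1{2\pi\iu}\oint_\Gamma f'(z)\phi_j(z)\dif z,\qquad
e^{\phi_j(z)}=\frac{\det(F-z)}{\det(F_k^{(j)}-z)}=1+q_j(z).
\end{equation}
Thus $D_j$, $\phi_j$ and $(1+q_j)^{\pm1}$ are bounded on $\Omega$. Moreover $|\Im(\phi_i-\phi_j)|\le\int_J|\Im z|\,|x-z|^{-2}\dif x\le\pi$. In the strip $|\Im w|\le\pi$, the only zero of $e^w-1$ is a simple one at the origin. Taking $w=\phi_i-\phi_j$, we obtain on $\Omega$
\begin{equation}\label{eq:linear}
|\phi_i-\phi_j|\lesssim|q_i-q_j|,\qquad
\phi_i-\phi_j=\frac{q_i-q_j}{1+q_j}+O(|q_i-q_j|^2).
\end{equation}
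Hence $\|D_i-D_j\|_{L^r}\lesssim p^{-1/2}$. Since $L_k-\hat\mu_k=N^{-1}\sum_j(D_k-D_j)$, both bounds in \eqref{eq:moment} follow.

\subsection{The limiting variance}

On $\Omega$ define the real symmetric matrix
\begin{equation}\label{eq:H}
H\deq-\frac1{2\pi\iu}\oint_\Gamma f'(z)\alpha(z)\calG(z)\dif z .
\end{equation}
For a real symmetric $p\times p$ matrix $A$, put $\calV(A)\deq p^{-1}\{2\Tr A^2+(\nu_4-3)\sum_sA_{ss}^2\}$.

\begin{lemma}\label{lem:limits}
For nonreal $z\in\Gamma$ we have $(1+q_j(z))^{-1}\pto\alpha(z)$. Moreover $\calV(H)\pto V(c)$.
\end{lemma}

\begin{proof}
Let $z\ne w$ be nonreal points of $\Gamma$. The quantities whose limits we compute are uniformly bounded on $\Omega$, so these limits may be integrated over $\Gamma$ by dominated convergence.

The identity $\calG x_j=\calG_jx_j/(1+q_j)$ and Lemma \ref{lem:spectrum}(ii) give
\[
\frac1N\sum_j\frac1{1+q_j}=1-\frac1N\Tr(\calG S)=1-\frac1N\Tr\{F(F-z)^{-1}\}\pto\alpha(z).
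\]
By \eqref{eq:q}, each term on the left has the same limit as the average, and $k_2^{-1}\Tr\calG(z)\pto g(z)$.

Next, take the trace in $z\calG(z)-w\calG(w)=(z-w)\calG(z)S\calG(w)$ to get
\[
\frac{z\Tr\calG(z)-w\Tr\calG(w)}{k_2(z-w)}
=\frac1{k_2}\sum_j\frac{x_j^\top\calG_j(w)\calG_j(z)x_j/k_2}{(1+q_j(z))(1+q_j(w))}.
\]
As in \eqref{eq:q}, each numerator on the right is within $O(p^{-1/2})$ of $k_2^{-1}\Tr\{\calG(z)\calG(w)\}$ in $L^r$. Using \eqref{eq:zg}, we find
\[
\frac{\alpha(z)\alpha(w)}p\Tr\{\calG(z)\calG(w)\}\pto\frac{zg(z)-wg(w)}{c(z-w)}
=\frac1{h^2}\int\frac{x(c+c_1x)}{(x-z)(x-w)}\dif P_c .
\]
Cauchy's formula now gives $p^{-1}\Tr H^2\pto h^{-2}\int x(c+c_1x)f'^2\dif P_c$.

For the diagonal entries we use a Schur complement, as in \citet[Section 3]{WY}. Write $S-zS_1=X\Lambda X^\top$, where $X=(x_1,\dots,x_k)$ and $\Lambda$ is diagonal with $k_1$ entries $-z/k_1$ followed by $N$ entries $1/k_2$. Let $u^\top$ be the first row of $X$, and mark with a star the objects built from the other $p-1$ rows. Then
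\[
1/\calG_{11}=u^\top Au,\qquad A\deq\Lambda-\Lambda X_*^\top\calG_*X_*\Lambda .
\]
The matrix $A$ is independent of $u$. It has norm $O_{\Prob}(1/p)$, because $\|X_*\|^2=O_{\Prob}(p)$ and $\|\calG_*\|\le\|S_{1*}^{-1}\|/|\Im z|=O_{\Prob}(1)$ by Lemma \ref{lem:spectrum}. So Lemma \ref{lem:quadratic} gives $u^\top Au-\Tr A\pto0$, where
\[
\Tr A=\frac N{k_2}-z-\Tr\Bigl\{(F_*-z)^{-1}\Bigl(\frac{z^2}{k_1}+\frac{F_*}{k_2}\Bigr)\Bigr\}
\]
converges in probability to a constant by Lemma \ref{lem:spectrum}(ii). Since $\calG_{11}$ is bounded on $\Omega$, this constant is nonzero and $\calG_{11}$ also converges to a constant. By symmetry of the coordinates, the latter equals $\lim\E(\one_\Omega\,p^{-1}\Tr\calG)=g(z)/c$. Now $\alpha g/c=\int x(x-z)^{-1}\dif P_c$, so $H_{11}\pto\int xf'\dif P_c$. The variables $\one_\Omega H_{ss}$ are bounded and identically distributed. Hence $p^{-1}\sum_sH_{ss}^2\pto(\int xf'\dif P_c)^2$.
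\end{proof}

It remains to prove \eqref{eq:variance}. Fix $M$ and choose $2M$ distinct indices $i_1,j_1,\dots,i_M,j_M$ in $\calI_k$. Let $S_0$ be $S$ with these terms deleted, and let $\Omega^0$ be the event that $0<\|S_1^{-1}\|\le K$ and the spectrum of $S_1^{-1}S_0$ lies in $J$. Then $\Prob(\Omega^0)\to1$ by Lemma \ref{lem:spectrum}. Put $\calG_0\deq(S_0-zS_1)^{-1}$ on $\Omega^0$ and $\calG_0\deq0$ otherwise, and define $H_0$ by \eqref{eq:H} with $\calG_0$ in place of $\calG$. The norm of $H_0$ has a bound independent of $M$. For the chosen indices $j$, let
\[
Q_j\deq p^{-1/2}\bigl(x_j^\top H_0x_j-\Tr H_0\bigr).
\]
Given $H_0$, these variables are i.i.d.\ with mean zero, variance $\calV(H_0)$ and bounded $r$-th moment.

On $\Omega\cap\Omega^0$, the matrices $\calG-\calG_0$ and $\calG_j-\calG_0$ have bounded norm and rank at most $2M$. This has two consequences for fixed $M$. First, $\|H-H_0\|_F=O(1)$, so $\calV(H_0)\pto V(c)$. Second, by Lemma \ref{lem:quadratic}, $\one_{\Omega^0}x_j^\top(\calG_j-\calG_0)x_j$ is bounded in $L^1$, uniformly on $\Gamma$.

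By \eqref{eq:q}, \eqref{eq:linear} and Lemma \ref{lem:limits}, the quantity $\sqrt p\,\|\phi_i-\phi_j-\alpha(q_i-q_j)\|_{L^1}$ is bounded on $\Gamma$ and tends to zero at nonreal points. Inserting these facts in \eqref{eq:shift} gives, for chosen $i$ and $j$,
\[
\frac{k_2}{\sqrt p}(D_i-D_j)-(Q_i-Q_j)\pto0 .
\]
Consider the two averages
\[
Y\deq\frac{k_2^2\one_\Omega}{2Mp}\sum_{s=1}^M(D_{i_s}-D_{j_s})^2,\qquad
Y_0\deq\frac1{2M}\sum_{s=1}^M(Q_{i_s}-Q_{j_s})^2 .
\]
Both have bounded moments of order $r/2>1$, and $Y-Y_0\pto0$. Hence $\E|Y-Y_0|\to0$. Lemma \ref{lem:vBE}, applied conditionally on $H_0$, gives $\E|Y_0-\calV(H_0)|\le CM^{2/r-1}$ with $C$ independent of $M$. On the other hand, averaging over permutations gives
\[
\E(Y\mid\calE_k)=\frac{k_2^2\one_\Omega}{2pN(N-1)}\sum_{i\ne j}(D_i-D_j)^2=\frac{Nk_2}p\one_\Omega\hat\sigma_k^2 .
\]
By Jensen's inequality,
\[
\limsup_{n\to\infty}\E\Bigl|\frac{Nk_2}p\one_\Omega\hat\sigma_k^2-V(c)\Bigr|
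\le\limsup_{n\to\infty}\E|Y-V(c)|\le CM^{2/r-1}.
\]
Let $M\to\infty$. Since $Nk_2\sigma_k^2/p\to V(c)>0$, this proves \eqref{eq:variance}. \qed

\appendix
\section{Auxiliary lemmas}

\begin{lemma}[First-order spectral limits]\label{lem:spectrum}
Let Assumption \ref{asm:data} hold with $\Sigma_0=I_p$, and let $p/k_1\to c_1\in(0,1)$ and $p/(k-k_1)\to c\in(0,\infty)$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] The empirical spectral distribution of $S_1$ converges to the Marchenko--Pastur law, and the extreme eigenvalues of $S_1$ converge to $(1\pm\sqrt{c_1})^2$.
\item[(ii)] The empirical spectral distribution of $F_k$ converges to $P_c$. This law has mean $1/(1-c_1)$ and variance $h^2/(1-c_1)^3$, and $\underline m(z)\deq-(1-c)/z+c\int(x-z)^{-1}\dif P_c$ satisfies
\begin{equation}\label{eq:quadratic}
z(c+c_1z)\underline m^2+\{z(h^2+c_1)+c(1-c)\}\underline m+h^2=0 .
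\end{equation}
\item[(iii)] $\max_s\operatorname{dist}(\lambda_s(F_k),J_c)\to0$.
\end{enumerate}
\end{lemma}

For (i), see \citet{BY} and \citet[Chapter 3]{BS10}. For (ii), see \citet[Chapter 4]{BS10} or \citet[Proposition 2.1]{WY}; equation \eqref{eq:quadratic} is the explicit Stieltjes transform with its square root cleared. Part (iii) is Theorem 1.1 of \citet{BS98} and its corollary on extreme eigenvalues. It is applied conditionally on $S_1$ with population matrix $S_1^{-1}$, whose extreme eigenvalues converge to the edges of its limiting spectrum by (i).

\begin{lemma}[Quadratic forms; {\citealp[Lemma B.26]{BS10}}]\label{lem:quadratic}
Let $x$ have i.i.d.\ real entries with mean zero, variance one and a finite moment of order $2r$, where $r\ge2$. For every deterministic complex matrix $A$,
\[
\E|x^\top Ax-\Tr A|^r\le C\|A\|_F^r ,
\]
where $C$ depends only on $r$ and that moment. If $A$ is real symmetric, direct expansion gives $\var(x^\top Ax)=2\Tr A^2+(\nu_4-3)\sum_sA_{ss}^2$.
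\end{lemma}

\begin{lemma}[Martingale invariance principle; {\citealp[Theorem 18.2]{Bill}}]\label{lem:FCLT}
Let $(X_{n,i},\mathcal F_{n,i})_{i\le nT}$ be martingale differences with $\sup_{n,i}\E|X_{n,i}|^r<\infty$ for some $r>2$. Suppose that $n^{-1}\sum_{i\le nt}\E(X_{n,i}^2\mid\mathcal F_{n,i-1})\pto t$ for each $t\in[0,T]$. Then $t\mapsto n^{-1/2}\sum_{i\le nt}X_{n,i}$ converges in distribution in $D[0,T]$ to a standard Brownian motion.
\end{lemma}

\begin{lemma}[{\citealp{vBE}}]\label{lem:vBE}
For independent centered random variables $Y_i$ and $1\le q\le2$, we have $\E|\sum_iY_i|^q\le2\sum_i\E|Y_i|^q$.
\end{lemma}

The last lemma is needed only for the counterexample.

\begin{lemma}[Gaussian inequalities]\label{lem:gauss}
Let the entries $x_{ij}$ be standard Gaussian, and let $G$ be a standard Gaussian vector.
\begin{enumerate}
\item[(i)] If $k_1-p\ge4$ and $t\ge1$, then $\Prob\{\|S_1^{-1}\|^{1/2}\ge ek_1t/(k_1-p+1)\}\le t^{-(k_1-p)}$ \citep[Proposition 10.4]{HMT}. Under Assumption \ref{asm:scale}, each fixed moment of $\|S_1^{-1}\|$ is therefore bounded for large $n$.
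\item[(ii)] For bounded and locally Lipschitz $\psi$, the Poincar\'e inequality $\var\psi(G)\le\E|\nabla\psi(G)|^2$ holds.
\item[(iii)] For a polynomial $\psi$ of degree at most $d$, we have $\E\psi(G)^4\le C_d\{\E\psi(G)^2\}^2$, where $C_d$ depends only on $d$ \citep[Theorem 5.10]{Janson}.
\end{enumerate}
\end{lemma}

\end{document}
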